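# Feasible Annotation Plans and the Price of Information for Polynomial-Time PAC Learning from Strategic Noisy Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner buys labeled examples from annotators with different classification noise rates and must PAC learn in polynomial time. We determine which sets of annotation plans can be the feasible ones. A plan can replace any plan that it dominates in Blackwell's order. Assuming indistinguishability obfuscation and one-way functions, we prove that there is no other restriction. Given any set of sufficiently large, polynomially bounded plans, there is a concept class whose feasible plans are, up to a factor $1\pm\tau$, exactly those that dominate a member of the set. This holds in the distribution-free model, for every constant $\tau>0$. In particular, a condition $\sum_i m_i\psi(\eta_i)\ge L$ can describe feasibility if and only if $\psi$, extended by $\psi(1/2)=0$, is convex.

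Two consequences follow for procurement. With known noise rates and strictly convex costs, every division of the contract among the annotators is approximately the optimal one for some class. With private noise rates, the worst-case price of information among $n$ annotators is $\Theta(n)$, although it is $O(1)$ for learners with unlimited time.

## 1 Background

Anyone who pays for labels needs to know how many labels from a poor annotator make up for one label from a good annotator. [Garg et al., 2012] posed this question in the PAC model [Valiant, 1984] with random classification noise [Angluin and Laird, 1988]. An *annotation plan* orders $m_i$ examples from an annotator with noise rate $\eta_i$. They showed that the minimum disagreement algorithm (MDA) succeeds under a linear condition $\sum_i m_i\psi(\eta_i)\ge L$. On this condition they built an auction in the style of [Myerson, 1981], which awards the whole contract to one annotator.

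Data of mixed quality has also been studied by [Crammer et al., 2005], [Awasthi et al., 2017] and [Heinecke and Reyzin, 2019]. The recent auctions of [Hu et al., 2026] again value data by a single number, and again buy from a single provider.

MDA searches the whole concept class, whereas Valiant's definition asks for polynomial time. Less is known about the value of a noisy label under that requirement. Statistical query algorithms tolerate every noise rate below $1/2$ [Kearns, 1998]. [Decatur et al., 1999] and [Servedio, 2000] constructed classes for which efficient learners need many more examples than unbounded ones, and the former paper also treats classification noise. [Blanc et al., 2025] used cryptography to separate malicious noise from nasty noise. Each of these results concerns a learner with one source of labels.

The closest work in technique is computational wiretap coding [Ishai et al., 2022], [Ishai et al., 2023]. We take two ideas from it. The first is to obfuscate a statistical test. The second is to analyze the test by replacing it with a list decoder. In wiretap coding, the test reads one fixed block of symbols. A test for distribution-free learning must accept labels on *any* large enough set of points. Moreover, the learner may choose that set from a sample much larger than the test itself. Lemma 2 overcomes this difficulty.

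The contributions of this paper are:

- We characterize the possible sets of feasible plans for polynomial-time learners, up to a factor $1\pm\tau$ and a minimum order size (Theorems 1 and 2). We deduce exactly which functions $\psi$ can occur in a linear feasibility condition (Corollary 1).
- We show that any division of the contract can be forced by cost optimality (Corollary 2). We also determine the worst-case price of information in the auction model of Garg et al. (Theorem 3). For some classes, no truthful auction improves by more than a constant factor on buying a full training set from every annotator.

## 2 Efficient PAC Learning and Bounds

Fix rational noise rates $0<\eta_1<\dots<\eta_n<1/2$. Put $\eta_0=0$, $\eta_{n+1}=1/2$ and $g=\min_{0\le j\le n}(\eta_{j+1}-\eta_j)$. A concept class is a sequence $\mathscr C_\lambda$ of sets of Boolean functions on strings of length polynomial in $\lambda$. All asymptotics are in $\lambda$. The noise rates and the parameters $\epsilon,\delta,\tau$ are constants.

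Annotator $i$ supplies independent examples $\langle x,y\rangle$. The instance $x$ has an unknown distribution $D$, and $y$ is the target's value at $x$, flipped with probability $\eta_i$. Unlabeled draws from $D$ are free.

### 2.1 Efficient PAC learning with $n$ noisy annotators

We use the following definitions.

- An **annotation plan** is a polynomially bounded sequence $m=m(\lambda)\in\mathbb N_0^n$. We write $|m|=\sum_i m_i$.
- A plan is **efficiently feasible** at $(\epsilon,\delta)$ if some family of randomized polynomial-size circuits has the following property. For all large $\lambda$, every target and every $D$, given the examples of the plan and polynomially many unlabeled draws, it outputs a circuit whose error exceeds $\epsilon$ with probability less than $\delta$. We allow biased coins, which fair coins simulate with exponentially small error.
- For $m\in\mathbb R_{\ge0}^n$ and $1\le j\le n$, let
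$$V_j(m)=\sum_{i\le j}m_i(\eta_{j+1}-\eta_i).$$
We say that $m$ **dominates** $k$, written $m\succeq k$, if $V_j(m)\ge V_j(k)$ for all $j$.
- A vector $\psi\in\mathbb R_{\ge0}^n$ is **convex** if the piecewise linear function through the points $(\eta_i,\psi_i)$ and $(1/2,0)$ is convex.

The convex vectors are the non-negative combinations of the $n$ vectors $\big((\eta_{j+1}-\eta_i)_+\big)_{i\le n}$. Hence
$$m\succeq k\iff \psi\cdot m\ge\psi\cdot k\ \text{ for every convex }\psi. \tag{1}$$
This is the order of [Blackwell, 1953], specialized to our setting. The next theorem is the corresponding form of his garbling argument.

**Theorem 1** *Let $k$ be efficiently feasible at $(\epsilon,\delta)$ for some class, and let $\tau>0$. Suppose that $m\succeq(1+\tau)k$ for all large $\lambda$, and that the smallest nonzero entry of $m$ tends to infinity. Then $m$ is efficiently feasible at $(\epsilon,\delta')$ for every $\delta'>\delta$.*

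**Proof:** Put $m'=m/(1+\tau)$. We claim that there are $x_{ij}\ge0$, for $i\le n+1$ and $j\le n$, with
$$\sum_jx_{ij}\le m'_i\ \ (i\le n),\qquad \sum_ix_{ij}=k_j,\qquad \sum_i\eta_ix_{ij}\le\eta_jk_j .$$
Otherwise, Farkas' lemma gives $u_i\ge0$ with $u_{n+1}=0$, reals $\alpha_j$, and $\beta_j\ge0$ such that
$$\alpha_j-\beta_j\eta_i\le u_i\ \text{ for all } i,j,\qquad \sum_jk_j(\alpha_j-\beta_j\eta_j)>\sum_{i\le n}m_i'u_i .$$
The vector $\psi_i=\max(0,\max_j(\alpha_j-\beta_j\eta_i))$ is then convex and has $\psi\cdot k>\psi\cdot m'$. This contradicts (1).

Regard an unlabeled draw with a fair coin for its label as an example from annotator $n+1$. To produce an example with noise rate $\eta_j$, choose $i$ with probability $x_{ij}/k_j$ and take a fresh example from annotator $i$. The result has noise rate at most $\eta_j$, and an independent flip raises the rate to exactly $\eta_j$.

The number of examples taken from annotator $i\le n$ is a sum of independent indicators with mean at most $m_i/(1+\tau)$. It exceeds $m_i$ with probability $o(1)$. We can therefore run the learner for $k$. Q.E.D.

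The converse needs an assumption.

**Assumption A.** One-way functions and an indistinguishability obfuscator $i\mathcal O$ exist, both secure against polynomial-size circuits.

Here $i\mathcal O$ is a randomized polynomial-time map from circuits to equivalent circuits. Its outputs on two equivalent circuits of the same polynomial size are computationally indistinguishable. [Jain et al., 2021] construct it from well-studied hardness assumptions. We use four further published facts.

- **(F1)** One-way functions give *puncturable pseudorandom functions* $F_\kappa$, with $\lambda$-bit keys and inputs and any polynomial output length. A key punctured at $r$ evaluates $F_\kappa$ at every other input. Given that key, $F_\kappa(r)$ is indistinguishable from uniform [Boneh and Waters, 2013].
- **(F2)** For $\alpha>0$, there is a binary code for $\lambda$-bit messages, of length $\mathrm{poly}(\lambda/\alpha)$, with the following property. In deterministic time $\mathrm{poly}(\lambda/\alpha)$ one can encode, and one can list all messages whose codewords agree with a given word on at least a fraction $1/2+\alpha$ of the positions. A Reed–Solomon code concatenated with a Hadamard code suffices [Sudan et al., 2001].
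- **(F3)** Let $Z$ be standard normal. For all $s\in\mathbb R$ and $\alpha>0$, there are polynomials with $Q^-(x)\le\mathbf 1(x\ge s)\le Q^+(x)$ on $\mathbb R$ and $E[Q^+(Z)-Q^-(Z)]\le\alpha$. This is classical one-sided approximation [Freud, 1971]. See [Diakonikolas et al., 2010] for the use of such polynomials with halfspaces.
- **(F4)** A polynomial $X$ of degree at most $d$ in independent uniform signs satisfies $\|X\|_q\le q^{d/2}\|X\|_2$ for $q\ge2$ [O'Donnell, 2014].

### 2.2 Feasible annotation plans for a prescribed set

Fix $\tau\in(0,1/2]$. Section 2.3 will specify a polynomially bounded integer $K\ge\lambda$, which depends only on $\lambda$, $\tau$ and the noise rates. Let $R=R_\lambda\subset\mathbb N_0^n\setminus\{0\}$ be any nonempty set whose entries are polynomially bounded and whose nonzero entries are at least $\lambda K$. Since $n$ is constant, $R$ has polynomial size. Put $B=\lambda\max_{k\in R}|k|$.

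Identify $\lambda$-bit strings with integers. Let $N<2^\lambda$, and let $f$ be a Boolean function on $\{0,\dots,N-1\}$. A **list** $T$ is a set of pairs $(r,y)$, with distinct points $r<N$ and bits $y$. Let $\mathrm{err}_f(T)$ count the pairs with $y\ne f(r)$. For $0\le j\le n$, define the score
$$S_j(T)=\eta_{j+1}|T|-\mathrm{err}_f(T).$$
Call $T$ **$j$-accurate** if $S_j(T)\ge g|T|/2$. A tuple $\mathbf T=(T_0,\dots,T_n)$ of lists, each of size at most $B$, **opens** if at least one of the following holds:

(a) $|T_0|\ge K$ and $T_0$ is $0$-accurate.

(b) There is $k\in R$ such that, for all $1\le j\le n$, the list $T_j$ is $j$-accurate and $S_j(T_j)\ge V_j(k)$.

Condition (b) encodes the prescribed set. Condition (a) asks for better accuracy than any annotator has. It serves distributions under which instances repeat often.

Let $\Gamma_N^f(\mathbf T,r)$ equal $f(r)$ if $\mathbf T$ opens and $r<N$. On all other inputs, including malformed ones, let it equal $0$.

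A **header** is a pair $H=(N,P)$, where $P$ is a circuit whose size is at most a polynomial fixed in Section 2.3. Instances are pairs $(H,r)$, and we put $X_H=\{(H,r):r<N\}$. Placing public data in every instance follows [Kearns and Valiant, 1994]. Take $F_\kappa$ from (F1) with one output bit. The class $\mathscr C^R_\lambda$ has one concept for each pair $(H,\kappa)$ such that $P$ computes $\Gamma_N^{F_\kappa}$. This concept equals $F_\kappa(r)$ at $(H,r)\in X_H$, and equals $0$ elsewhere.

A shattered set lies inside one $X_H$, where the class has at most $2^\lambda+1$ patterns. So the VC dimension is at most $\lambda$.

Fix an odd constant $t$ such that the majority of $t$ independent labels, from any of the annotators, is wrong with probability at most $\eta_1/4$.

**Algorithm 1** *The input is a sample for a plan $m$, and a vector $k\in R$ with $2\epsilon m\succeq(1+\tau)k$.*

1. *Set aside $\lambda$ examples from the annotator who supplied the most. From now on, $m$ denotes the remaining plan.*
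2. *For $1\le j\le n$, define $\theta_j$ by $2\epsilon\theta_jV_j(m)=(1+\tau/2)V_j(k)$, with $\theta_j=0$ if $V_j(k)=0$. Batch $j$ consists of the first $\lceil\theta_jm_i\rceil$ examples of each annotator $i\le j$.*
3. *For each header $H=(N,P)$ in the sample, form the following lists.*
   - *$T_0$ holds $K$ points of $X_H$ that occur at least $t$ times, chosen without looking at labels. Each carries the majority of its first $t$ labels. If there are too few such points, $T_0$ is empty.*
   - *$T_j$ holds the examples of batch $j$ whose instance lies in $X_H$ and occurs only once in that batch.*
4. *For each such header, form three candidates that vanish outside $X_H$. One is $P(\mathbf T,\cdot)$. The other two use the majority label at points seen in the sample, and a constant, $0$ or $1$, on the rest of $X_H$.*
5. *Add the zero function as a candidate. Run MDA over the candidates, using the examples set aside.*

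**Lemma 1** *Let $0<\epsilon\le1/4$. Algorithm 1 runs in polynomial time. With probability $1-o(1)$, uniformly over targets in $\mathscr C_\lambda^R$ and distributions $D$, its output has error at most $\epsilon$.*

**Proof:** Each $V_j(k)$ is either zero or at least $g\lambda K$, and $V_n(k)>0$. So the plan has size $\Omega(\lambda K)$, and Step 1 changes each entry by a factor $1-o(1)$. Hence $\theta_j\le1$ for large $\lambda$. Batch $j$ has size at most $V_j(k)/(\epsilon g)+n\le B$. The running time is clearly polynomial.

Put $q=|m|$ and $\xi=\epsilon\tau/40$. A hypothesis with error $e$ disagrees with annotator $i$ at rate $\eta_i+(1-2\eta_i)e$, and there are polynomially many candidates. By Hoeffding's inequality, Step 5 loses at most $\xi$ with probability $1-o(1)$. It therefore suffices to find a candidate with error at most $\epsilon-\xi$.

Let $H$ be the target's header. If $D(X_H)\le\xi$, the zero function works. Otherwise $H$ appears in the sample with probability $1-o(1)$. If its tuple $\mathbf T$ opens, the first candidate is the target itself.

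Call $x\in X_H$ *heavy* if $D(x)\ge\xi/q$, and *light* otherwise. Let $\mu$ be the total mass of the light points. By the Poisson limit, there is a constant $\pi>0$ such that each heavy point occurs at least $t$ times with probability at least $\pi$.

*Case 1: there are at least $2K/\pi$ heavy points.* The events that different points occur at least $t$ times are negatively correlated [Joag-Dev and Proschan, 1983]. By Chebyshev's inequality, at least $K$ of them happen with probability $1-o(1)$. Given the instances, the labels in $T_0$ are wrong independently, each with probability at most $\eta_1/4$. So with probability $1-o(1)$, at most $\eta_1K/2$ are wrong. Since $g\le\eta_1$, condition (a) holds.

*Case 2: $\mu\ge2\epsilon(1-\tau/8)$.* If $V_j(k)=0$, the empty list meets the requirement in (b). Otherwise let $W_j$ be the expectation of $S_j(T_j)$ given the instances. An example from annotator $i$ that is kept in $T_j$ contributes $\eta_{j+1}-\eta_i\ge g$ to $W_j$. Each example of the batch is kept with probability at least $(1-\xi)\mu$. Thus
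$$W_j\ge g|T_j|,\qquad E[W_j]\ge(1-\xi)(1-\tau/8)(1+\tau/2)V_j(k).$$
The batch has size $O(V_j(k))$, and changing one instance changes $W_j$ by at most $3/2$. McDiarmid's inequality gives $W_j\ge(1-\xi)E[W_j]$ with probability $1-o(1)$. Hoeffding's inequality for the labels then gives $S_j(T_j)\ge(1-\xi)W_j$ with probability $1-o(1)$. Since $(1-\xi)^3(1-\tau/8)(1+\tau/2)\ge1$, condition (b) holds.

*Case 3: neither of the above.* One of the two constants errs on unseen light points of total mass at most $\mu/2\le\epsilon-5\xi$. The light points that were seen have mass at most $\xi$.

It remains to treat the heavy points. Put $\gamma=1-2\eta_n$. A sign $Y$ with mean at least $\gamma$ satisfies $E[e^{-\gamma Y}]\le e^{-\gamma^2/2}\le1-\gamma^2/3$. So a point $x$ lacks a strictly correct majority with probability at most $\exp(-qD(x)\gamma^2/3)$. The expected mass of such heavy points is at most
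$$\frac{2K}{\pi}\cdot\frac{3}{q\gamma^2}=O(1/\lambda).$$
By Markov's inequality, this mass is at most $\xi$ with probability $1-o(1)$. The total error is then at most $\epsilon-3\xi$. Q.E.D.

### 2.3 Infeasible annotation plans

We will hide the solution of a hard search problem in the annotators' mistakes. Any list that is more accurate than the purchased labels can explain will reveal that solution. Put
$$\zeta=\tau g/16,\qquad \zeta'=\zeta/(2n+2).$$

**Lemma 2** *There are polynomially bounded integers $\Lambda\ge\lambda$, $J$ and $K_0$, polynomial-time maps $e_i:\{0,1\}^\lambda\times\{\pm1\}^\Lambda\to\{0,1\}$ for $1\le i\le n+1$, and a deterministic polynomial-time algorithm $\mathrm{Dec}$, such that the following hold for large $\lambda$.*

1. *For uniform $v$, the mean $p_i$ of $e_i(w,v)$ does not depend on $w$, and $\eta_i-\zeta\le p_i\le\eta_i$.*
2. *Let $N\le2^\lambda$, and let $v_0,\dots,v_{N-1}$ be uniform and $J$-wise independent. With probability $1-o(1)$, the following holds simultaneously for all $w$, all $i$, and all sets $U\subseteq\{0,\dots,N-1\}$ with $|U|\ge K_0$. If*
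$$\Big|\sum_{r\in U}\big(e_i(w,v_r)-p_i\big)\Big|\ge\zeta'|U|, \tag{2}$$
*then $w$ is among the outputs of $\mathrm{Dec}\big((v_r)_{r\in U}\big)$.*

**Proof:** Choose $s_i$ with $\mathbb P(Z\ge s_i)=\eta_i-\zeta/2$. Take polynomials $Q_i^\pm$ from (F3) with $\alpha=\zeta'/4$, and let the constant $d\ge1$ bound their degrees. Take the code of (F2) with $\alpha=\lambda^{-d-1}$. Let $\Lambda\ge\lambda$ be its length, and let $\bar w\in\{\pm1\}^\Lambda$ be the codeword of $w$. Define
$$G_w(v)=\langle\bar w,v\rangle/\sqrt\Lambda,\qquad e_i(w,v)=\mathbf 1(G_w(v)\ge s_i),\qquad J=\Lambda^d,\qquad K_0=\Lambda^{2d}.$$
The law of $G_w(v)$ does not depend on $w$. It converges to the law of $Z$, together with all moments. This proves part 1. It also gives a constant $A$ such that, for large $\lambda$,
$$E[Q_i^+(G_w)-Q_i^-(G_w)]\le\zeta'/2,\qquad E[Q_i^\pm(G_w)^2]\le A^2. \tag{3}$$

For a set $I$ of coordinates, write $v_I$ for the product of those coordinates of $v$. Let $v^{(l)}=(v_I)_{|I|=l}$ and $\sigma^{(l)}=\sum_{r\in U}v_r^{(l)}$.

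*Step 1: $\sigma^{(l)}$ is short for every large $U$.* Put $M=2(2\lambda)^{d/2}$. For a unit vector $a$ and $l\le d$, (F4) with $q=2\lambda$ and Markov's inequality give
$$\mathbb P\big(|\langle a,v^{(l)}\rangle|>M\big)\le2^{-2\lambda}.$$
By $J$-wise independence, the probability that at least $J$ indices $r$ have $|\langle a,v_r^{(l)}\rangle|>M$ is at most $N^J2^{-2\lambda J}\le2^{-\lambda J}$.

For each $1\le l\le d$, take a $1/2$-net of the unit sphere, of size at most $5^J$. With probability at least $1-d5^J2^{-\lambda J}=1-o(1)$, every vector in these nets has fewer than $J$ such indices. Each such index contributes at most $\Lambda^{d/2}$. On this event, for all $U$ with $|U|\ge K_0$,
$$\|\sigma^{(l)}\|\le2\big(M|U|+J\Lambda^{d/2}\big)\le4M|U|. \tag{4}$$

*Step 2: a deviation gives a correlation.* Suppose that (2) holds. By (3), one of the two polynomials $Q=Q_i^\pm$ satisfies
$$\Big|\sum_{r\in U}\big(Q(G_w(v_r))-E[Q(G_w)]\big)\Big|\ge\zeta'|U|/2 .$$
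The function $Q(G_w(v))$ is symmetric, of degree at most $d$, in the coordinatewise products of $\bar w$ and $v$. Hence
$$Q(G_w(v))-E[Q(G_w)]=\sum_{l=1}^da_l\binom\Lambda l^{-1/2}\langle\bar w^{(l)},v^{(l)}\rangle,$$
where $|a_l|\le A$ by Parseval's identity. Put $\beta=\zeta'/(16dAM)$. By (4), some $l$ has $\sigma=\sigma^{(l)}\neq0$ and
$$|\langle\bar w^{(l)},\sigma\rangle|\ge\frac{\zeta'|U|}{2dA}\binom\Lambda l^{1/2}\ge2\beta\|\sigma\|\binom\Lambda l^{1/2}. \tag{5}$$

*Step 3: reduction to degree one.* For each set $I$ of size $l-1$, define $u^I\in\mathbb R^\Lambda$ by $u^I_s=\sigma_{I\cup\{s\}}$ for $s\notin I$, and $u^I_s=0$ for $s\in I$. Then
$$\sum_I\bar w_I\langle u^I,\bar w\rangle=l\langle\bar w^{(l)},\sigma\rangle,\qquad\sum_I\|u^I\|^2=l\|\sigma\|^2 .$$
The Cauchy–Schwarz inequality and (5) give
$$\sum_I\langle u^I,\bar w\rangle^2\ge4\beta^2(\Lambda-l+1)\sum_I\|u^I\|^2 .$$
So some nonzero $u=\pm u^I$ has $\langle u,\bar w\rangle\ge\beta\sqrt\Lambda\,\|u\|$.

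*Step 4: rounding.* Scale $u$ so that $\|u\|^2=\Lambda$, and clip its entries to $[-2/\beta,2/\beta]$. Clipping changes $\langle u,\bar w\rangle$ by at most $\sum_s\beta u_s^2/2=\beta\Lambda/2$. For $\theta$ uniform in $[-2/\beta,2/\beta]$, the mean of $\mathrm{sign}(u_s-\theta)$ is $\beta/2$ times the clipped entry. So for some $\theta$, the word $(\mathrm{sign}(u_s-\theta))_s$ has inner product at least $\beta^2\Lambda/4$ with $\bar w$. Its agreement with $\bar w$ is at least $1/2+\beta^2/8$, which exceeds $1/2+\lambda^{-d-1}$ for large $\lambda$.

The algorithm $\mathrm{Dec}$ tries every $l\le d$, every $I$, both signs, and the at most $\Lambda+1$ words that thresholding produces. It list decodes each word. This takes polynomial time and outputs $w$. Q.E.D.

We now fix $K=\lambda K_0$. For the rest of this subsection, let $0<\epsilon\le1/4$ and let $m$ be a plan. We restrict $\lambda$ to an infinite set on which
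$$\text{no }k\in R\text{ satisfies }2\epsilon m\succeq(1-\tau)k. \tag{6}$$

Let $N$ be the least power of two above $\lambda(|m|+\lambda K)^2$. It is polynomially bounded. Each point $r<N$ will receive a **level** $i_r\in\{1,\dots,n+1\}$, which names the annotator who may label it. Let $N_i$ be the number of points of level $i$. Call the levels **typical** if
$$N_i\le(1+\tau/2)\,2\epsilon m_i+2\lambda\qquad(1\le i\le n).$$
Call a list $T$ **surprising** if $|T|\ge K$ and
$$\sum_{(r,y)\in T}p_{i_r}-\mathrm{err}_f(T)\ge\zeta|T|. \tag{7}$$

**Lemma 3** *Let $\lambda$ be large, let the levels be typical, and let $f$ be arbitrary. Every tuple that opens contains a surprising list. Every list of all $N$ points with at most $(1/2-\tau/10)N$ errors is surprising.*

**Proof:** Since $p_i\ge\eta_i-\zeta$, inequality (7) follows from $\sum_T\eta_{i_r}-\mathrm{err}_f(T)\ge2\zeta|T|$. We check this in each case.

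Under (a), the left side for $T_0$ is at least $S_0(T_0)\ge g|T_0|/2$, which suffices.

Suppose (b) holds with some $k$. By (6), there is $j$ with $2\epsilon V_j(m)<(1-\tau)V_j(k)$. Write $T=T_j$ and $S=S_j(T)$. Then $|T|\ge S\ge V_j(k)\ge g\lambda K\ge K$. Typicality gives
$$\sum_T\eta_{i_r}\ge\eta_{j+1}|T|-\sum_{i\le j}N_i(\eta_{j+1}-\eta_i)\ge\eta_{j+1}|T|-(1-\tau/2)S-n\lambda .$$
Therefore
$$\sum_T\eta_{i_r}-\mathrm{err}_f(T)\ge\tau S/2-n\lambda\ge\tau S/4\ge\tau g|T|/8=2\zeta|T|.$$

For the last claim, all but $o(N)$ points have level $n+1$. The left side is thus at least $(\tau/10-o(1))N\ge2\zeta N$, because $g\le1/4$. Q.E.D.

Put $\rho=2\epsilon(1+\tau/4)$ and $u_i=\lceil(1+\tau/8)\rho m_i\rceil+\lambda$. A *random level* equals $i\le n$ with probability $u_i/N$, and equals $n+1$ otherwise. We compare two experiments. Each defines a function $f$, levels $i_r$ and bits $z_r$. Each outputs $P=i\mathcal O(\Gamma_N^f)$ together with the table $(f(r),i_r,z_r)_{r<N}$.

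- **Real.** Take $f=F_\kappa$ for a random key $\kappa$. Independently for each $r$, draw a random level $i_r$, and let $z_r$ be $f(r)$ flipped with probability $p_{i_r}$.
- **Planted$(w)$.** Take a random key $\kappa'$ for a puncturable function $F'$ with $\lambda+1+\Lambda$ output bits. Take a random polynomial $Y$ of degree less than $J$ over $\mathrm{GF}(2^\Lambda)$. The first $\lambda$ bits of $F'_{\kappa'}(r)$ serve as the coins for $i_r$, and the next bit is $z_r$. The last $\Lambda$ bits, added to $Y(r)$ and read as signs, form $v_r$. Set
$$f(r)=z_r\oplus e_{i_r}(w,v_r).$$

Before obfuscation, every circuit in Lemmas 4 and 5 is padded to one common polynomial size. These circuits depend on $m$ and $\epsilon$ only through hard-wired integers of at most $\lambda$ bits. *The common size can therefore be chosen independently of the plan, of $\epsilon$ and $\delta$, and of the learner.* The resulting bound on the size of an obfuscated circuit is the bound used in the definition of a header.

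**Lemma 4** *Real and Planted$(w)$ are computationally indistinguishable, uniformly in $w$.*

**Proof:** We use punctured programming [Sahai and Waters, 2014], one input at a time as in [Canetti et al., 2015]. In hybrid $s$, points $r<s$ follow the planted rule and the others follow the real rule. The circuit for $f$ contains $s,\kappa,\kappa',Y$ and $w$. By the security of $i\mathcal O$, hybrid $0$ is indistinguishable from Real, and hybrid $N$ is indistinguishable from Planted$(w)$.

We pass from hybrid $s$ to hybrid $s+1$ in five steps.

1. Puncture both keys at $s$ and hard-wire the bit $f(s)$. The circuit computes the same function, so the security of $i\mathcal O$ applies.
2. Replace $F_\kappa(s)$ by a uniform bit, using (F1).
3. Generate row $s$ of the table by the planted rule, with a uniform string in place of $F'_{\kappa'}(s)$. This changes no distribution. In both versions, $i_s$ is a random level, $f(s)\oplus z_s$ has conditional mean $p_{i_s}$, and $f(s)$ is uniform and independent of these two.
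4. Replace the uniform string by $F'_{\kappa'}(s)$, using (F1).
5. Restore the unpunctured keys, using the security of $i\mathcal O$.

There are polynomially many steps in total. Since security holds against circuits, the bound holds for the worst $w$ at each $\lambda$. Q.E.D.

**Lemma 5** *Under Assumption A and (6), the plan $m$ is not efficiently feasible for $\mathscr C^R$ at $(\epsilon,\delta)$, for any $\delta<1$.*

**Proof:** Suppose that a learner exists. For a header $H=(N,P)$, let $D$ spread mass $\rho$ uniformly over $X_H$ and put the remaining mass on the instance $(H,N)$. A hypothesis with error at most $\epsilon$ is wrong on at most $\epsilon N/\rho\le(1/2-\tau/10)N$ points of $X_H$.

*Simulating the sample.* Given only $P$ and $(i_r,z_r)_{r<N}$, produce each example of annotator $i$ as follows.

- With probability $1-\rho$, output $(H,N)$, with a label that equals $1$ with probability $\eta_i$.
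- Otherwise choose a uniformly random unused point $r$ of level $i$, and abort if there is none. Output $(H,r)$ with the label $z_r$, flipped with probability $(\eta_i-p_i)/(1-2p_i)$.

Draw the unlabeled instances directly from $D$. Run the learner, and let $T^*$ list its hypothesis's predictions on $X_H$.

Consider Real. By Chernoff bounds, with probability $1-o(1)$ each $i\le n$ has $|N_i-u_i|\le\tau u_i/32$, and at most $(1-\tau/32)u_i$ points of level $i$ are requested. In that case the levels are typical and there is no abort.

Condition on the level counts and on which examples fall in $X_H$. By symmetry, the chosen points form a uniformly random sequence of distinct points, independent of $(\kappa,P)$. Their labels carry independent noise at the correct rates. Hence, jointly with $(\kappa,P)$, the sample is within total variation distance $|m|^2/N+o(1)=o(1)$ of a true sample for the concept $(H,\kappa)$.

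Let $\mathcal E$ be the event that the levels are typical and $\mathrm{err}_f(T^*)\le(1/2-\tau/10)N$. We have shown that $\mathbb P(\mathcal E)\ge1-\delta-o(1)$ in Real. A polynomial-size circuit can run the simulation and test $\mathcal E$ from the experiment's output. By Lemma 4, the same bound holds in Planted$(w)$.

For each fixed $\kappa'$, the vectors $v_r$ are uniform and $J$-wise independent. So the event $\mathcal G$ described in Lemma 2(2) has probability $1-o(1)$.

*A surprising list reveals $w$.* Assume $\mathcal G$, and let $T$ be surprising. Split $T$ into $2n+2$ parts according to $i_r$ and $y\oplus z_r$. Write $e_r=e_{i_r}(w,v_r)$.

A pair with $y=z_r$ contributes $p_{i_r}-e_r$ to the left side of (7). A pair with $y\ne z_r$ contributes $p_{i_r}-1+e_r\le e_r-p_{i_r}$. So some part $U$, of some level $i$, satisfies
$$\Big|\sum_{r\in U}(e_r-p_i)\Big|\ge\zeta'|T| .$$
This implies both (2) and $|U|\ge\zeta'K\ge K_0$. Running $\mathrm{Dec}$ on all the parts therefore outputs $w$. This procedure uses $\kappa'$ and $Y$, but does not use $w$.

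*Removing $w$ from the circuit.* Let $\varphi$ be a circuit, of a fixed polynomial size specified below, whose only satisfying input is $w$. Define a circuit $\Gamma_\varphi$ from $\kappa'$, $Y$ and $\varphi$ as follows. On a well-formed input $(\mathbf T,r)$, it applies the procedure above to each list and tests every output with $\varphi$. If it finds a satisfying input, it uses that input to compute $f$ and evaluates $\Gamma_N^f(\mathbf T,r)$. In all other cases it outputs $0$.

Fix any $(\kappa',Y)$ for which the levels are typical and $\mathcal G$ holds. If $\mathbf T$ opens, Lemma 3 shows that $\Gamma_\varphi$ finds $w$, so it agrees with $\Gamma_N^f$. If $\mathbf T$ does not open, both circuits output $0$. The two circuits are thus equivalent. Replacing $P$ by $i\mathcal O(\Gamma_\varphi)$ therefore changes $\mathbb P(\mathcal E\cap\mathcal G)$ only negligibly.

After this replacement, we can generate $P$ and $(i_r,z_r)_{r<N}$ and run the learner knowing only $\varphi$. On $\mathcal E\cap\mathcal G$, the list $T^*$ is surprising by Lemma 3, so it reveals $w$. We have found the unique satisfying input of $\varphi$ with probability at least $1-\delta-o(1)$.

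*The contradiction.* Given the value of a one-way function at a random $\lambda$-bit input, let $\varphi$ accept those preimages that also satisfy a random system of affine equations over $\mathrm{GF}(2)$. Choose the number of equations uniformly from $\{2,\dots,\lambda+1\}$. This circuit has a fixed polynomial size. It has exactly one satisfying input with probability at least $1/(8\lambda)$ [Valiant and Vazirani, 1986]. We therefore invert the function with probability $\Omega(1/\lambda)$ for infinitely many $\lambda$, contrary to Assumption A. Q.E.D.

### 2.4 Characterization of feasible annotation plans

The preceding lemmas give the main result, which is the converse of Theorem 1.

**Theorem 2** *Suppose Assumption A holds. For any rational noise rates $0<\eta_1<\dots<\eta_n<1/2$ and any $\tau\in(0,1/2]$, there is an integer $b$ with the following property. Let $R_\lambda\subset\mathbb N_0^n\setminus\{0\}$ be arbitrary nonempty sets, with polynomially bounded entries, whose nonzero entries are at least $\lambda^b$. Then there is a finite concept class of VC dimension at most $\lambda$, with concepts computable in polynomial time, such that for all $\epsilon\in(0,1/4]$, all $\delta\in(0,1)$ and every plan $m$:*

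1. *If, for all large $\lambda$, some $k\in R_\lambda$ satisfies $2\epsilon m\succeq(1+\tau)k$, then $m$ is efficiently feasible.*
2. *If $m$ is efficiently feasible, then for all large $\lambda$, some $k\in R_\lambda$ satisfies $2\epsilon m\succeq(1-\tau)k$.*

**Proof:** Choose $b$ so that $\lambda^b\ge\lambda K$ for large $\lambda$, and take the class $\mathscr C^R$. Part 1 is Lemma 1. Part 2 is the contrapositive of Lemma 5. Q.E.D.

*Remark:* Algorithm 1 uses no unlabeled draws, and Lemma 5 allows them. So Theorem 2 holds whether or not they are available. With unlimited time, $O(\lambda)$ examples from any one annotator suffice for these classes. The shape of the feasible set is therefore entirely computational.

*Remark:* Take $n=2$ and $k_2\gg k_1$. For $R=\{(k_1,k_2)\}$, the annotators are complements. A small clean order and a large noisy order succeed together, while each fails alone. For $R=\{(k_1,0),(0,k_2)\}$, there are two feasible plans whose average is infeasible.

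We next determine the possible linear conditions. Fix $\epsilon\le1/4$. Call a nonzero $\psi\in\mathbb R^n_{\ge0}$ an **exchange rate** if, for every $\tau\in(0,1/2]$, there are a class and a polynomially bounded $L\to\infty$ with two properties for all $\delta\in(0,1)$:

- Every plan with $\psi\cdot m\ge(1+\tau)L$ for all large $\lambda$ is efficiently feasible.
- Every efficiently feasible plan has $\psi\cdot m>(1-\tau)L$ for all large $\lambda$.

**Corollary 1** *Under Assumption A, a nonzero $\psi\in\mathbb R^n_{\ge0}$ is an exchange rate if and only if it is convex.*

**Proof:** Let $\psi$ be convex. Apply Theorem 2 with $\tau/2$. Let $R$ consist of the vectors $k$ with $\psi\cdot k\ge\lambda^{b+1}$ whose entries are multiples of $\lambda^b$ and at most $\lambda^{b+2}$. Put $L=\lambda^{b+1}/(2\epsilon)$.

If $\psi\cdot m\ge(1+\tau)L$, round the entries of $2\epsilon m/(1+\tau/2)$ down to allowed values. For large $\lambda$ the result lies in $R$, so $m$ is efficiently feasible. Conversely, Theorem 2(2) and (1) show that every efficiently feasible plan has $\psi\cdot m\ge(1-\tau/2)L$.

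Now let $\psi$ fail to be convex at $\eta_j$, where $2\le j\le n$. Write $\eta_j=\theta\eta_{j-1}+(1-\theta)\eta_{j+1}$. Let $\mathbf e_i$ be the unit vectors, with $\mathbf e_{n+1}=0$, and put $x=\theta\mathbf e_{j-1}+(1-\theta)\mathbf e_{j+1}$. Then $x\succeq\mathbf e_j$ but $\psi\cdot x<\psi_j$.

If $\psi$ were an exchange rate, the plan $s\mathbf e_j$ with $s=\lceil(1+\tau)L/\psi_j\rceil$ would be efficiently feasible. By Theorem 1, so would $m=\lceil(1+\tau)sx\rceil$. For small $\tau$ and large $\lambda$, however, $\psi\cdot m\le(1-\tau)L$. Q.E.D.

## 3 Cost Optimal Mechanism Design for Efficient PAC Learning

As in [Garg et al., 2012], an annotator with noise rate $\eta$ bears a cost $c(\eta)>0$ per example. The function $c$ is public and strictly decreasing. Fix $\epsilon\le1/4$ and $\delta\in(0,1)$.

### 3.1 Complete Information

When the rates are known, a plan costs $\sum_im_ic(\eta_i)$. Under any linear feasibility condition, buying from one annotator is optimal up to rounding. For efficient learners, any division of the contract can be forced.

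**Corollary 2** *Suppose Assumption A holds, and that the slopes between consecutive points $(\eta_1,c(\eta_1)),\dots,(\eta_n,c(\eta_n)),(1/2,0)$ are strictly increasing. Let $s$ be a rational probability vector, and let $\alpha>0$. Then some class has an efficiently feasible plan $m^*$ such that every efficiently feasible plan $m$ costing no more than $m^*$ satisfies $\big\|m/|m|-s\big\|_1\le\alpha$ for large $\lambda$.*

**Proof:** By hypothesis, the cost of $m$ equals $\sum_j\omega_jV_j(m)$ with all $\omega_j>0$. Apply Theorem 2 to $R=\{k\}$, where $k$ is a large enough multiple of $s$. Put $m^*=\lceil(1+\tau)k/(2\epsilon)\rceil$.

An efficiently feasible plan $m$ that costs no more than $m^*$ satisfies, for large $\lambda$,
$$V_j(2\epsilon m)\ge(1-\tau)V_j(k)\ \text{ for all }j,\qquad\sum_j\omega_jV_j(2\epsilon m)\le(1+2\tau)\sum_j\omega_jV_j(k).$$
Hence $|V_j(2\epsilon m)-V_j(k)|=O(\tau|k|)$ for all $j$. The linear map $V$ is triangular and invertible, so $\|2\epsilon m-k\|_1=O(\tau|k|)$. The constants depend only on the rates and on $c$. Choosing $\tau$ small completes the proof. Q.E.D.

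### 3.2 Procurement Auction Model

There are now $n\ge2$ annotators with private noise rates. The rates are independent and uniform on the grid $\eta_j=j/(3n)$, $1\le j\le n$. Put $\nu=c(0)/c(1/3)$.

For each $\lambda$, a mechanism maps the reported rates to an order $a_i$ and a payment for each annotator $i$. An annotator's utility is the payment minus the true cost of the order. Adding up the orders of annotators with equal rates gives a plan. A mechanism is:

- **DSIC** if truthful reporting is optimal whatever the others report, and **BIC** if it is optimal in expectation when the others are truthful;
- **IR** if a truthful annotator of each type has non-negative expected utility;
- **efficiently PAC compatible** if the plan bought at every truthful profile is efficiently feasible.

A **benchmark** is an efficiently PAC compatible purchasing rule that sees the true rates and pays only costs. The price of information compares a mechanism's expected payment with a benchmark's expected cost.

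### 3.3 The Price of Information

**Theorem 3**

1. *For every class and every benchmark, some DSIC, IR and efficiently PAC compatible mechanism pays at most $n\nu$ times the benchmark's cost at every profile.*
2. *Under Assumption A, there are a class and a benchmark such that, for large $\lambda$, every BIC, IR and efficiently PAC compatible mechanism has expected payment at least $n/(15\nu)$ times the benchmark's expected cost.*

**Proof:** For part 1, let $q_j$ be the least total number of examples that the benchmark buys at any profile whose rates are all at least $\eta_j$. Then $q_1\le\dots\le q_n$. An order of $q_j$ examples at rate $\eta_j$ is efficiently feasible, because the learner can add noise. When the lowest report is $\eta_j$, the mechanism orders $q_j$ examples from everyone.

Fix the other annotators' reports, and let $a(l)$ be an annotator's order on reporting $\eta_l$. Put $a(0)=0$. The function $a$ is non-decreasing. On the report $\eta_l$, pay
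$$\sum_{l'\le l}\big(a(l')-a(l'-1)\big)\,c(\eta_{l'}).$$
For an annotator whose true rate is $\eta_j$, term $l'$ contributes $(a(l')-a(l'-1))(c(\eta_{l'})-c(\eta_j))$ to the utility. This is non-negative for $l'\le j$ and non-positive for $l'>j$. So the mechanism is DSIC and IR. When the lowest rate is $\eta_j$, it pays at most $nq_jc(0)$, while the benchmark pays at least $q_jc(1/3)$.

For part 2, let $\psi_j=2^{-j}$. This vector is convex: the grid is evenly spaced, and the last two slopes are $-3n2^{-n}\le-6\cdot2^{-n}$. Take the class and the number $L$ given by Corollary 1 with $\tau=1/3$.

Let $\eta_{j^*}$ be the lowest rate present. The benchmark buys $\lceil2^{j^*}\cdot4L/3\rceil\le2^{j^*+1}L$ examples at that rate. Since $\mathbb P(j^*>l)\le e^{-l}$,
$$E[2^{j^*}]\le2+\sum_{l\ge1}(2/e)^l<5 .$$
So the benchmark's expected cost is at most $10Lc(0)$.

Now take a BIC mechanism. Let $j_i$ be the index of annotator $i$'s rate, and let $\alpha_i(j)=E[a_i\mid j_i=j]$. Adding the two incentive constraints between any two types shows that $\alpha_i$ is non-decreasing, as in Theorem 2 of [Garg et al., 2012]. The vector $\psi$ is decreasing, and its mean under the prior is at most $1/n$. Compatibility and Chebyshev's sum inequality give, for large $\lambda$,
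$$\frac{2L}3\le\sum_iE[\alpha_i(j_i)\psi_{j_i}]\le\frac1n\sum_iE[a_i].$$
By IR, the expected payment is at least $\tfrac23nL\,c(1/3)$. Dividing by $10Lc(0)$ gives the claim. Q.E.D.

*Remark:* The factor $n$ disappears when time is unlimited. For small fixed $\epsilon$ and $\delta$, a class of VC dimension $d\ge2$ needs $\Omega(d)$ labels [Ehrenfeucht et al., 1989]. MDA needs only $O(d)$ labels at any noise rate up to $1/3$. Offering the price $c(0)$ to one fixed annotator is therefore within $O(\nu)$ of every benchmark.

*Remark:* The economic force in part 2 is adverse selection, as in [Manelli and Vincent, 1995]. What Corollary 1 adds is that labels with nearby noise rates can differ enough in value to make the loss linear in $n$. The bound concerns orders and payments that depend on reports alone. It does not cover mechanisms that inspect the delivered data, such as those of [Hu et al., 2026].

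## 4 Conclusion

Under Assumption A, Blackwell's order is the only general constraint on the large annotation plans that suffice for polynomial-time PAC learning. Linear conditions are special cases, and their coefficients can be any convex function of the noise rate that vanishes at $1/2$. For efficient learners, single-winner contracts need not be optimal, and eliciting noise rates can multiply the cost by the number of annotators.

The classes constructed here are artificial, and three questions remain open: (1) whether natural classes show similar trade-offs, (2) whether an assumption weaker than obfuscation suffices, and (3) what the characterization becomes when one annotator is noiseless, or when the rates vary with $\lambda$.
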